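\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The harmonic Ritz value sets of block GMRES with arbitrary stagnation, and their relation to Ritz values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
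We determine all harmonic Ritz value sets that block GMRES can produce with prescribed residual Gram matrices. Partial stagnation, total stagnation and loss of rank may occur in any pattern. For block size at least two we also determine which Ritz values can be prescribed in addition. This second result covers all steps at which the block residual has full column rank, except nonstagnating steps that directly follow a stagnating one.
\end{abstract}

\section{Introduction}
The residual norms of GMRES \cite{SS} are largely independent of the spectral quantities attached to the iteration. Greenbaum, Pt\'ak, and Strako\v{s} \cite{GPS} realized every nonincreasing convergence curve with arbitrary nonzero eigenvalues, and Duintjer Tebbens and Meurant \cite{DM12} added the Ritz values of all steps to the data. Du \cite{Du} treated harmonic Ritz values, and Du, Duintjer Tebbens, and Meurant \cite{DDM} gave the full result with a parametrization. By their theorem, the harmonic Ritz values of a nonstagnating step are arbitrary nonzero finite numbers, while a stagnating step keeps the previous values and appends $\infty$. Restarted GMRES is studied in \cite{DM20}.

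For block GMRES, Kub\'inov\'a and Soodhalter \cite{KS} showed that a convergence curve should be understood as a sequence of residual Gram matrices $F_k$, nonincreasing in the Loewner order. Assuming that no rank is lost, they prescribed this sequence together with Ritz values; see \cite{So25} for the restarted method. A block iteration can stagnate in some directions and advance in others \cite{So17}. To our knowledge, the harmonic Ritz values that are possible in this situation have not been described. Nor has it been determined how far they constrain the Ritz values.

In this paper we answer the first question completely (Theorem \ref{thm:main}). At most $\sum_{j<k}\rank(F_j-F_k)$ harmonic Ritz values are finite at step $k$. Apart from this bound, a step with partial stagnation is subject to no restriction, and the other steps obey the same rules as for one right-hand side. The existence theorem of \cite{Du,DDM} is the case of block size one.

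We answer the second question at the steps with nonsingular $F_k$, excluding nonstagnating steps that directly follow a stagnating one (Theorem \ref{thm:joint}). For one right-hand side, the residual norms and the harmonic Ritz values fix the Ritz values of every nonstagnating step. For two or more, the only link at the nonstagnating steps that we cover is one determinant identity, unless $F_k$ is a multiple of $F_{k-1}$. The theorem also settles that case and the stagnating steps.

Section 2 translates the problem into one about polynomial matrices. Sections 3 and 4 contain the two theorems.

We write $\cP$ for the space of polynomials in $z$ with coefficients in $\CC^p$, and $\cP_k$ for those of degree at most $k$, with $\cP_{-1}=\{0\}$. The conjugate transpose is denoted by $^*$, the Loewner order by $\succeq$, and the $i$th unit vector by $e_i$. A basis is identified with the matrix of its vectors. A hyperplane is a subspace of $\CC^p$ of dimension $p-1$. Eigenvalues and zeros are counted with multiplicity, in no particular order.

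\section{Preliminaries}
Let $A\in\CC^{n\times n}$ be nonsingular, let $B\in\CC^{n\times p}$ be a nonzero initial residual, and put
\[
\cK_0=\{0\},\qquad \cK_k=\range[B,AB,\ldots,A^{k-1}B].
\]
The block GMRES residual $R_k$ is $B$ minus its orthogonal projection onto $A\cK_k$. Its Gram matrix is $F_k=R_k^*R_k=B^*R_k$. For $j\le k$ we have $F_j-F_k=(R_j-R_k)^*(R_j-R_k)$. Hence, if the iteration ends at step $m$,
\begin{equation}\label{eq:F}
F_0\succeq F_1\succeq\cdots\succeq F_m=0,\qquad F_{m-1}\ne0.
\end{equation}
The orthogonal decomposition $\cK_k=\range R_{k-1}\oplus A\cK_{k-1}$ shows that $\cK_k$ has dimension
\[
n_k=\sum_{j=0}^{k-1}\rank F_j .
\]
The space $\cK_m$ is invariant under $A$, so we may assume $n=n_m$.

The following notions depend only on the sequence (\ref{eq:F}). Put
\[
\cZ_k=\ker(F_{k-1}-F_k),\quad q_k=\dim\cZ_k,\quad r_k=\dim\ker F_{k-1},\quad d_k=\sum_{j=0}^{k-1}\rank(F_j-F_k).
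\]
We always have $\ker F_{k-1}\subseteq\cZ_k$. Step $k$ \emph{stagnates} if $q_k>r_k$, that is, if $R_kx=R_{k-1}x\neq0$ for some $x$. The stagnation is \emph{total} if $F_k=F_{k-1}$ and \emph{partial} otherwise. Step $m$ does not stagnate. If step $k$ does not stagnate, then $\ker(F_j-F_k)\subseteq\cZ_k\subseteq\ker F_k$ for $j<k$. In that case $\ker(F_j-F_k)=\ker F_j$, and so $d_k=n_k$.

The Ritz values $\rho_1^{(k)},\ldots,\rho_{n_k}^{(k)}$ are the eigenvalues of the compression of $A$ to $\cK_k$. The harmonic Ritz values $\theta_1^{(k)},\ldots,\theta_{n_k}^{(k)}$ are the eigenvalues of
\[
(AV)^*AVy=\theta\,(AV)^*Vy,
\]
where $V$ is a basis of $\cK_k$. Taking $AV$ orthonormal shows that they are the reciprocals of the eigenvalues of the compression $M_k$ of $A^{-1}$ to $A\cK_k$. They are nonzero and may be infinite. We write $\Theta$ for the collection of these $m$ tuples and encode it by $\chi_0=1$ and
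\begin{equation}\label{eq:chi}
\chi_k(z)=\prod_{j=1}^{n_k}\bigl(1-z/\theta_j^{(k)}\bigr).
\end{equation}
Thus $\chi_k=\det(I-zM_k)$, and $\deg\chi_k$ is the number of finite harmonic Ritz values.

Define $\pi:\cP\to\CC^n$ by $\pi(\sum_j z^jf_j)=\sum_jA^jBf_j$, and apply it to matrices column by column. Consider $p\times p$ polynomial matrices $W_1,\ldots,W_m$ such that
\begin{equation}\label{eq:W}
W_k(0)=0,\qquad \deg W_k=k,\qquad\text{the coefficient of $z^k$ in $W_k$ is nonsingular.}
\end{equation}
The columns of $W_1,\ldots,W_k$ then form a basis of $z\cP_{k-1}$, and their images span $A\cK_k$. We call $W_1,\ldots,W_m$ a \emph{residual basis} for $\{A,B\}$ if the nonzero columns of $[\pi(W_1),\ldots,\pi(W_m)]$ are orthonormal.

A residual basis always exists. Choose preimages in $z\cP_{k-1}$ of an orthonormal basis of $A\cK_k\ominus A\cK_{k-1}$. Together with $z\cP_{k-2}$ and $z\cP_{k-1}\cap\ker\pi$ they span $z\cP_{k-1}$, so elements of $\ker\pi$ complete them to a matrix $W_k$.

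For a residual basis put $G_k=\pi(W_k)^*B$ and
\begin{equation}\label{eq:P}
P_0=I,\qquad P_k=P_{k-1}-W_kG_k .
\end{equation}
Then $P_k(0)=I$, $R_k=\pi(P_k)$, and
\begin{equation}\label{eq:G}
G_k^*G_k=F_{k-1}-F_k .
\end{equation}
By (\ref{eq:W}) and (\ref{eq:P}), $\deg P_kx\le j$ holds exactly when $G_ix=0$ for $j<i\le k$. With (\ref{eq:G}) this gives
\begin{equation}\label{eq:deg}
\deg P_kx\le j\iff F_jx=F_kx\qquad(0\le j\le k).
\end{equation}

The first proposition is known when no rank is lost \cite{SG,FLS}. We prove it in the generality that we need.

\begin{proposition}\label{prop:det}
For every residual basis, $\det P_k=\chi_k$.
\end{proposition}

\begin{proof}
Let $W=[W_1,\ldots,W_k]$, $U=\pi(W)$ and $G=U^*B$. By (\ref{eq:W}), $W/z=C+WT$ with constant matrices $C$ and $T$, where $T$ is strictly upper triangular. Hence $P_k=I-zC(I-zT)^{-1}G$, and
\[
\det P_k=\det\bigl(I-z(T+GC)\bigr).
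\]
Also $A^{-1}U=BC+UT$. The matrix $\Pi=U^*U$ is a diagonal projector with $\Pi G=G$, so
\[
\Pi(T+GC)=U^*A^{-1}U,\qquad (I-\Pi)(T+GC)=(I-\Pi)T .
\]
List the indices of the nonzero columns of $U$ first. Then $T+GC$ becomes block lower triangular. Its diagonal blocks are $M_k$ and a principal submatrix of $T$, which is nilpotent.
\end{proof}

Let $P$ be a polynomial matrix with $P(0)=I$. A basis of a subspace $\cX\subseteq\CC^p$ is \emph{graded} for $P$ if, for every $j$, its members $x$ with $\deg Px\le j$ span $\{x\in\cX:\deg Px\le j\}$. Adding vectors in order of increasing degree shows that graded bases exist, and that a graded basis of a subspace of $\cX$ extends to one of $\cX$.

\begin{proposition}\label{prop:nec}
The harmonic Ritz values satisfy the following conditions for $1\le k\le m$.
\begin{itemize}
\item[\rm(H1)] At most $d_k$ of the values at step $k$ are finite.
\item[\rm(H2)] If step $k$ does not stagnate, all of them are finite.
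\item[\rm(H3)] If step $k$ stagnates totally, its finite values are those of step $k-1$, that is, $\chi_k=\chi_{k-1}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x_1,\ldots,x_p$ be a basis of $\CC^p$ that is graded for $P_k$. By (\ref{eq:deg}), exactly $\rank(F_j-F_k)$ of the polynomials $P_kx_i$ have degree greater than $j$. Hence $\deg\det P_k\le\sum_i\deg P_kx_i=d_k$, which is (H1).

If $M_k$ is singular, some nonzero $w\in\cK_k$ is orthogonal to $A\cK_k$. Since $w\perp A\cK_{k-1}$, we have $w=R_{k-1}x$ for some $x$. Then $R_kx=w$, so step $k$ stagnates. This proves (H2). Finally, $F_k=F_{k-1}$ gives $G_k=0$ and $P_k=P_{k-1}$, which proves (H3).
\end{proof}

We now reverse the passage from $\{A,B\}$ to polynomials. Given only a sequence (\ref{eq:F}), fix $p\times p$ matrices $G_k$ that satisfy (\ref{eq:G}) and whose last $q_k$ rows vanish. Given $W_1,\ldots,W_k$, define $P_0,\ldots,P_k$ by (\ref{eq:P}). We call $W_1,\ldots,W_k$ a \emph{chain} if each $W_j$ satisfies (\ref{eq:W}) and its last $r_j$ columns have the form $z^iP_{j-1}x$ with $F_{j-1}x=0$. Relation (\ref{eq:deg}) holds for chains as well. The next proof uses the idea from \cite{GPS} of prescribing the coordinates of $B$ in an orthonormal basis of the spaces $A\cK_k$.

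\begin{proposition}\label{prop:real}
Let $W_1,\ldots,W_m$ be a chain with $\deg\det P_m=n_m$. Then it is a residual basis for a pair $\{A,B\}$ of order $n_m$ with Gram matrices $F_k$ and with $\pi(W_k)^*B=G_k$.
\end{proposition}

\begin{proof}
By the Smith normal form, $\cP/P_m\cP$ has dimension $n_m$. Let $A$ be multiplication by $z$ on this space, and let the columns of $B$ be the classes of $e_1,\ldots,e_p$. Then $\pi$ is the quotient map. If $zf=P_mg$, then $g(0)=0$ and $f\in P_m\cP$, so $A$ is nonsingular. From $\pi(P_m)=0$ we get
\begin{equation}\label{eq:B}
B=\sum_{j=1}^m\pi(W_j)G_j .
\end{equation}
Thus $\pi(z\cP_{m-1})$ contains the columns of $B$. It is therefore invariant under $A^{-1}$, hence under $A$, and so it is the whole space.

If $F_{j-1}x=0$, then $G_ix=0$ for $i\ge j$, so $P_{j-1}x=P_mx$. Hence the last $r_j$ columns of $\pi(W_j)$ vanish. The remaining $\sum_j(p-r_j)=n_m$ columns span the space and so form a basis. Declare this basis orthonormal. Since $q_j\ge r_j$, equation (\ref{eq:B}) gives $\pi(W_k)^*B=G_k$ and $R_k^*R_k=\sum_{j>k}G_j^*G_j=F_k$.
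\end{proof}

Following Forney \cite{Fo}, we call a polynomial matrix $N$ a \emph{minimal basis} if $N(\zeta)$ has full column rank for all $\zeta\in\CC$ and the leading coefficients of its columns are linearly independent. A matrix without columns counts as one. We need two standard properties.

\begin{proposition}\label{prop:min}
Let $N$ be a $p\times s$ minimal basis with column degrees $\delta_1,\ldots,\delta_s$, and let $l\ge0$.
\begin{itemize}
\item[\rm(a)] Let $s\le p-2$ and $u\in\cP_{l-1}$. If $l\ge1$, assume $u(0)\notin\range N(0)$. Then $[N,u+z^lw]$ is a minimal basis for almost every $w\in\CC^p$.
\item[\rm(b)] Let $s=p-1$ and $\delta_i\le l+1$ for all $i$. Then $v\mapsto\det[N,v]$ maps $\cP_l$ onto the scalar polynomials of degree at most $l+\sum_i\delta_i$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) An exceptional $w$ lies in the span of the leading coefficients of the columns of $N$, or equals $\zeta^{-l}(N(\zeta)y-u(\zeta))$ with $y\in\CC^s$ and $\zeta\in\CC$, where $\zeta\ne0$ if $l\ge1$. Both sets are images of holomorphic maps in fewer than $p$ variables, so they have measure zero.

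(b) If $\det[N,v]=0$, then $v=Ng$ with $g$ rational. Since $N$ has full rank everywhere, $g$ has no poles. Since the leading coefficients are independent, $\deg v=\max_i(\delta_i+\deg g_i)$. The kernel in $\cP_l$ thus has dimension $\sum_i(l+1-\delta_i)$. The image has dimension $l+1+\sum_i\delta_i$, and it lies in the stated space.
\end{proof}

\section{Harmonic Ritz values for prescribed residual Gram matrices}
Fix a sequence (\ref{eq:F}) of Hermitian $p\times p$ matrices. Let $\Theta$ consist of an $n_k$-tuple of nonzero, possibly infinite, complex numbers for each $k=1,\ldots,m$, and define $\chi_k$ by (\ref{eq:chi}). We call $\Theta$ \emph{admissible} if it satisfies (H1)--(H3).

\begin{theorem}\label{thm:main}
Let $p\ge1$ and let any sequence {\rm(\ref{eq:F})} be given. There is a pair $\{A,B\}$ for which block GMRES has the residual Gram matrices $F_0,\ldots,F_m$ and the harmonic Ritz value set $\Theta$ if and only if $\Theta$ is admissible.
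\end{theorem}

We build a chain one step at a time. Step $k$ cannot change $P_{k-1}$ on $\cZ_k$. If $P_{k-1}(\theta)$ had a null vector in $\cZ_k$, then $\theta$ would remain a harmonic Ritz value. Each step must therefore prevent this for the next one, also at $\theta=\infty$.

Let $P(0)=I$. We say that $P$ is \emph{minimal on} a subspace $\cX$ if $PX$ is a minimal basis for some basis $X$ of $\cX$. Let $\ell(\cX)$ be the span of the leading coefficients of all $Px$ with $0\ne x\in\cX$. By the definition of a graded basis, the vectors $x$ of any graded basis of $\cX$ already produce a spanning set of $\ell(\cX)$.

\begin{lemma}\label{lem:sub}
If $P$ is minimal on $\cX$, then $PY$ is a minimal basis for every graded basis $Y$ of every subspace of $\cX$.
\end{lemma}

\begin{proof}
Extend $Y$ to a graded basis $X$ of $\cX$. The leading coefficients of the columns of $PX$ span $\ell(\cX)$, whose dimension is at least $\dim\cX$. So they are independent. The rank of $P(\zeta)X$ does not depend on the choice of basis.
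\end{proof}

\begin{lemma}\label{lem:ext}
Let $W_1,\ldots,W_{k-1}$ be a chain, and put $q=q_k$ and $r=r_k$. Let $x_1,\ldots,x_p$ be a basis of $\CC^p$ whose first $r$ vectors span $\ker F_{k-1}$ and whose first $q$ vectors span $\cZ_k$. Let $P$ have degree at most $k$, with $P(0)=I$ and $P=P_{k-1}$ on $\cZ_k$. Suppose that the leading coefficients of $Px_i$, $i\le r$, and the coefficients of $z^k$ in $Px_i$, $i>q$, together are linearly independent. Then the chain has an extension with $P_k=P$. Columns $p-q+1,\ldots,p-r$ of $W_k$ may be chosen freely subject to {\rm(\ref{eq:W})}.
\end{lemma}

\begin{proof}
Let $\widehat G$ consist of the first $p-q$ rows of $G_k$. It has full row rank and kernel $\cZ_k$, so $P_{k-1}-P=\widehat W\widehat G$ for a unique $\widehat W$. We have $\widehat W(0)=0$ and $\deg\widehat W\le k$, and the coefficients of $z^k$ in $\widehat W$ and in $P$ have the same range. Take $\widehat W$ as the first $p-q$ columns of $W_k$, and take $z^{k-\deg Px_i}P_{k-1}x_i$, $i\le r$, as the last $r$ columns. Their coefficients of $z^k$ are independent, so the other columns can be filled in to satisfy (\ref{eq:W}). Those columns do not affect $W_kG_k$.
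\end{proof}

\begin{lemma}\label{lem:step}
Let $W_1,\ldots,W_{k-1}$ be a chain, let $q_k<p$, and let $P_{k-1}$ be minimal on $\cZ_k$. Let $\chi$ be a polynomial with $\chi(0)=1$ and $\deg\chi\le d_k$, with equality if step $k$ does not stagnate. Then, for every hyperplane $\cL$, the chain has an extension such that $\det P_k=\chi$ and $P_k$ is minimal on $\cL$.
\end{lemma}

\begin{proof}
Put $q=q_k$ and $r=r_k$. Take a basis $x_1,\ldots,x_q$ of $\cZ_k$, graded for $P_{k-1}$, whose first $r$ vectors span $\ker F_{k-1}$. Put $v_i=P_{k-1}x_i$ and $\delta_i=\deg v_i<k$ for $i\le q$. By Lemma \ref{lem:sub}, $[v_1,\ldots,v_q]$ is a minimal basis. By (\ref{eq:deg}), $\ker(F_j-F_k)=\{x\in\cZ_k:\deg P_{k-1}x\le j\}$ for $j<k$. Hence
\[
d_k=\delta_1+\cdots+\delta_q+(p-q)k .
\]
Complete the basis so that $\det[x_1,\ldots,x_p]=1$ and $x_{q+1},\ldots,x_{p-1}\in\cL$. If $\cZ_k\not\subseteq\cL$, then $\cZ_k+\cL=\CC^p$, and we take $x_p\in\cL$ too.

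By Proposition \ref{prop:min}(a) we can choose, one after another,
\begin{equation}\label{eq:vi}
v_i=x_i+z^kw_i,\qquad w_i\ne0,\qquad q<i<p,
\end{equation}
so that $N=[v_1,\ldots,v_{p-1}]$ is a minimal basis. Its column degrees add up to $d_k-k$. The polynomial $\chi-\det[N,x_p]$ vanishes at $0$ and has degree at most $d_k$. Proposition \ref{prop:min}(b) therefore gives $u\in\cP_{k-1}$ with $\det[N,x_p+zu]=\chi$. For $t\in\CC^q$ put
\begin{equation}\label{eq:vp}
v_p=x_p+zu+\sum_{i=1}^qt_iz^{k-\delta_i}v_i,
\end{equation}
and define $P$ by $Px_i=v_i$ for all $i$. Then $P(0)=I$, $P=P_{k-1}$ on $\cZ_k$, and $\det P=\chi$. We show that $P$ has the remaining properties for all $t$ outside finitely many proper affine subspaces of $\CC^q$.

Let $c_i$ be the leading coefficient of $v_i$ for $i<p$, and let $c_p$ be the coefficient of $z^k$ in $v_p$. The vectors $c_1,\ldots,c_{p-1}$ are independent. As $t$ varies, $c_p$ runs through a coset of $\ell(\cZ_k)=\spa\{c_1,\ldots,c_q\}$. Lemma \ref{lem:ext} applies provided that
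\[
c_p\notin\spa\{c_i: i\le r\text{ or }q<i<p\}.
\]
If $r<q$, this excludes at most a proper affine subspace, because $c_q$ is not in that span. If $r=q$, it holds for all $t$, because $\det[c_1,\ldots,c_p]$ is the nonzero coefficient of $z^{d_k}$ in $\chi$.

If $\cZ_k\subseteq\cL$, then $x_1,\ldots,x_{p-1}$ is a basis of $\cL$, and $P$ is minimal on $\cL$. Otherwise, extend a graded basis $Y$ of $\cL\cap\cZ_k$ to a graded basis $[Y,y]$ of $\cZ_k$. Then $[Y,x_{q+1},\ldots,x_p]$ is a basis of $\cL$. Its image under $P$ is $[N_0,v_p]$, where
\[
N_0=[PY,v_{q+1},\ldots,v_{p-1}].
\]
The matrix $[N_0,Py]$ does not depend on $t$. It is a minimal basis, since it has the same range as $N$ at every point and the same span of leading coefficients.

The matrix $[N_0,v_p]$ can lose rank only at the finitely many zeros $\zeta$ of $\chi$, which are nonzero. At such a point, $v_p(\zeta)$ runs through a coset of $P(\zeta)\cZ_k$. This space contains $P(\zeta)y\notin\range N_0(\zeta)$, so rank is lost at most on a proper affine subspace of $\CC^q$. Likewise, $\ell(\cZ_k)$ contains the leading coefficient of $Py$. So $c_p$ lies in the span of the leading coefficients of $N_0$ at most on a proper affine subspace. For every other $t$, $P$ is minimal on $\cL$.
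\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is Proposition \ref{prop:nec}. For sufficiency, choose hyperplanes $\cL_{m+1},\ldots,\cL_1$ in this order. The first is arbitrary. If step $k$ stagnates totally, put $\cL_k=\cL_{k+1}$. Otherwise take any $\cL_k\supseteq\cZ_k$. By downward induction, $\ker F_{k-1}\subseteq\cL_k$ for all $k\le m$.

We construct a chain such that, for every $k$,
\begin{equation}\label{eq:inv}
\det P_k=\chi_k\qquad\text{and}\qquad P_k\text{ is minimal on }\cL_{k+1}.
\end{equation}
This holds for $P_0=I$. Assume that it holds for $k-1$.

(i) If step $k$ does not stagnate totally, then $P_{k-1}$ is minimal on $\cZ_k$ by Lemma \ref{lem:sub}. By (H1) and (H2), Lemma \ref{lem:step} applies with $\chi=\chi_k$ and $\cL=\cL_{k+1}$.

(ii) If step $k$ stagnates totally, take $P=P_{k-1}$ and a graded basis $x_1,\ldots,x_{r_k}$ of $\ker F_{k-1}$. By Lemma \ref{lem:sub}, the hypothesis of Lemma \ref{lem:ext} holds. Then (H3) gives (\ref{eq:inv}).

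By (H2), $\deg\chi_m=n_m$. Proposition \ref{prop:real} yields a pair with the prescribed Gram matrices. By Proposition \ref{prop:det}, its harmonic Ritz value set is $\Theta$.
\end{proof}

\begin{remark}
The bound $d_k$ depends on the directions of stagnation, and not just on their number. Let $p=2$ and let $F_{k-1}-F_k=u_ku_k^*\ne0$ for all $k<m$. If the $u_k$ are all parallel, then $d_k=k$ for $k<m$, so at least half of the harmonic Ritz values are infinite. If consecutive $u_k$ are independent, then $d_k=2k-1$. In both cases all harmonic Ritz values before step $m$ may be infinite. This includes the choice $u_k=(1,1)^T$, for which the residual norms of both systems decrease strictly at every step.
\end{remark}

\section{Ritz values for prescribed harmonic Ritz values and residual Gram matrices}
If $F_k$ is nonsingular and $k\ge1$, then $n_k=kp$ and $r_k=0$, and we put
\[
S_k=F_{k-1}^{-1}F_k .
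\]
This matrix is similar to $F_{k-1}^{-1/2}F_kF_{k-1}^{-1/2}$. It is therefore diagonalizable with eigenvalues in $(0,1]$, and $\ker(I-S_k)=\cZ_k$. Let $J$ be the set of steps $k\ge1$ with nonsingular $F_k$, omitting each nonstagnating step $k\ge2$ whose predecessor stagnates. Without stagnation and loss of rank, $J=\{1,\ldots,m-1\}$. At step $m$ both kinds of values are the eigenvalues of $A$.

\begin{theorem}\label{thm:joint}
Let $p\ge2$. Let a sequence {\rm(\ref{eq:F})}, an admissible set $\Theta$, and complex numbers $\rho_1^{(k)},\ldots,\rho_{kp}^{(k)}$ for $k\in J$ be given. There is a pair $\{A,B\}$ with these Gram matrices, these harmonic Ritz values and, at the steps in $J$, these Ritz values if and only if the following conditions hold for every $k\in J$.
\begin{itemize}
\item[\rm(R1)] If step $k$ stagnates, at least $q_k$ of the $\rho_j^{(k)}$ are zero.
\item[\rm(R2)] If step $k$ does not stagnate, then $\prod_j\rho_j^{(k)}=\det(I-S_k)\prod_j\theta_j^{(k)}$.
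\item[\rm(R3)] Suppose that $S_k=\sigma I$ with $\sigma<1$. If $k=1$, then $\rho_j^{(1)}=(1-\sigma)\theta_j^{(1)}$ after reordering. If $k\ge2$, then
\[
\sum_j\frac1{\theta_j^{(k)}}=\sigma\sum_j\frac1{\theta_j^{(k-1)}}+(1-\sigma)\sum_j\frac1{\rho_j^{(k)}}.
\]
\end{itemize}
\end{theorem}

The connection between stagnation and zero Ritz values in (R1) is known \cite{So17,KS}. The next proposition restates in our notation the known description of Ritz values by matrix polynomials \cite{KS,FLS} and the relation between block GMRES and block FOM \cite{So17}.

\begin{proposition}\label{prop:ritz}
Consider a pair $\{A,B\}$ with a residual basis, and let $F_k$ be nonsingular. Put $D_k=P_k-P_{k-1}S_k$. Then $\pi(D_k)\perp\cK_k$. If $\Phi$ is any $p\times p$ polynomial matrix of degree $k$ with nonsingular leading coefficient and $\pi(\Phi)\perp\cK_k$, then the Ritz values at step $k$ are the zeros of $\det\Phi$. If step $k$ does not stagnate, one can take $\Phi=D_k$.
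\end{proposition}

\begin{proof}
The columns of $\pi(D_k)=R_k-R_{k-1}S_k$ are orthogonal to $A\cK_{k-1}$, and $B^*\pi(D_k)=F_k-F_{k-1}S_k=0$. This proves the first claim.

The map $\pi:\cP_{k-1}\to\cK_k$ is bijective. For $f\in\cP_{k-1}$ write $zf=\Phi c+g$ with $c\in\CC^p$ and $g\in\cP_{k-1}$. The compression of $A$ maps $\pi(f)$ to $\pi(g)$. It is thus similar to the block companion matrix of $\Phi$, normalized to be monic, and its eigenvalues are the zeros of $\det\Phi$.

If step $k$ does not stagnate, $G_k$ is nonsingular, and hence so is the coefficient of $z^k$ in $D_k$.
\end{proof}

At a nonstagnating step we must therefore prescribe $\det P_k$ and $\det(P_k-P_{k-1}S_k)$ at once. The next two lemmas do so in the following setting.
\begin{itemize}
\item[(S)] We have $p\ge2$ and $S=\diag(\sigma_1,\ldots,\sigma_p)$ with $0<\sigma_i<1$. The hyperplane $\cL$ does not contain $e_1$. The scalar polynomials $a$ and $b$ have degree $kp$ and equal leading coefficients, with $a(0)=1$ and $b(0)=\det(I-S)$.
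\end{itemize}
A matrix $P$ of degree at most $k$ with $\det P=a$ has a nonsingular coefficient of $z^k$. It is then minimal on $\cL$ as soon as $\ker P(\theta)\cap\cL=\{0\}$ for every zero $\theta$ of $a$.

The case $k=1$ is a form of Sourour's factorization theorem \cite{Sou}. We give a proof because we also need control of the eigenvectors.

\begin{lemma}\label{lem:first}
Assume {\rm(S)} with $k=1$. Suppose that, for some $g<p$, we have $\sigma_i=\sigma_1$ exactly when $i\le g$. Then some $P=I-zM$ is minimal on $\cL$ and satisfies $\det P=a$ and $\det(P-S)=b$.
\end{lemma}

\begin{proof}
Let $M=(m_{ij})$ have ones on the superdiagonal and zeros above it, and let $\Delta=\diag(\Delta_1,\ldots,\Delta_p)$. The permutations that contribute to $\det(\Delta-zM)$ consist of cycles $i\to i+1\to\cdots\to j\to i$. Hence the coefficient of $z^l$, $1\le l\le p$, equals
\[
-\sum_{i=1}^{p-l+1}m_{i+l-1,i}\prod_{\nu\notin[i,i+l-1]}\Delta_\nu
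\]
plus a polynomial in the entries $m_{ji}$ with $0\le j-i<l-1$.

We match the coefficients of $z^l$ for $l=1,\ldots,p$ in turn. For $\Delta=I$ all the products equal $1$. For $\Delta=I-S$ and $l<p$, the products with indices $i$ and $i+1$ have ratio $(1-\sigma_{i+l})/(1-\sigma_i)$. This ratio differs from $1$ for $i=\min(g,p-l)$. So the two linear equations for the entries $m_{i+l-1,i}$ are independent and can be solved. For $l=p$ both coefficients equal $\det(-M)$, and the single equation determines $m_{p1}$.

Every eigenvector of $M$ has a nonzero first entry, so $M$ has finitely many eigendirections. Replace $M$ by $CMC^{-1}$ with $C=\diag(1,\varepsilon,\ldots,\varepsilon)$. This preserves both determinants. As $\varepsilon\to0$, all eigendirections tend to that of $e_1\notin\cL$, so a small $\varepsilon\neq0$ gives the claim.
\end{proof}

For $k\ge2$ we perturb a polynomial matrix of rank $p-1$, at which the equations become linear. The idea of solving near such a degenerate point comes from output feedback pole placement \cite{LK,Wa}.

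\begin{lemma}\label{lem:later}
Assume {\rm(S)} with $k\ge2$. Let $Q=[N,y]$ be a $p\times p$ polynomial matrix of degree $k-1$ with $Q(0)=I$, where $N$ is a $p\times(p-1)$ minimal basis whose columns all have degree $k-1$. If $S=\sigma I$, assume also that
\begin{equation}\label{eq:trace}
b'(0)=(1-\sigma)^{p-1}\bigl(a'(0)-\sigma\tr Q'(0)\bigr).
\end{equation}
Then some $P$ of degree $k$ with $P(0)=I$ is minimal on $\cL$ and satisfies $\det P=a$ and $\det(P-QS)=b$.
\end{lemma}

\begin{proof}
The numbers $\gamma_i=\prod_{j<i}(1-\sigma_j)$, $1\le i\le p$, are positive and distinct. Let $\cV$ be the space of pairs $(\alpha,\beta)$ of scalar polynomials of degree at most $kp$ that vanish at $0$, have equal coefficients of $z^{kp}$, and satisfy $\beta'(0)=\gamma_p\alpha'(0)$. Its dimension is $2kp-2$. For $P$ of degree at most $k$ with $P(0)=I$, put
\[
\Gamma(P)=\bigl(\det P-a,\ \det(P-QS)-b\bigr).
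\]
This pair satisfies all conditions defining $\cV$, except possibly the last. Let $\mu_i$ be the $i$th diagonal entry of $P'(0)-Q'(0)$. By Jacobi's formula, the last condition reads
\begin{equation}\label{eq:mu}
\gamma_p\Bigl(\sum_{i<p}\frac{\sigma_i-\sigma_p}{1-\sigma_i}\,\mu_i-\sigma_p\tr Q'(0)\Bigr)=b'(0)-\gamma_pa'(0).
\end{equation}
This equation is solvable if $S$ is not scalar, and it reduces to (\ref{eq:trace}) if $S$ is scalar. Fix a solution $\mu_1,\ldots,\mu_{p-1}$. For $1\le i\le p$ and $\kappa\ne0$ put
\[
\omega_i=(\kappa z)^{p-i}\prod_{j<i}(1+\mu_jz),\qquad
\widetilde\omega_i=(\kappa z)^{p-i}\prod_{j<i}(1-\sigma_j+\mu_jz).
\]
Write $\cL=\{x:\sum_if_ix_i=0\}$, where $f_1\ne0$, and fix $\kappa$ so that
\begin{equation}\label{eq:kappa}
\sum_{i<p}f_i\,\omega_i(\theta)\ne0\qquad\text{for every zero $\theta$ of $a$.}
\end{equation}
This is possible because each sum is a polynomial in $\kappa$ with leading coefficient $f_1\theta^{p-1}\ne0$.

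Let $E$ be a $p\times p$ polynomial matrix of degree at most $k-1$, and let $\varepsilon\in\CC$. Let $T$ be the $(p-1)\times p$ matrix whose only nonzero entries are
\[
T_{ii}=1+\bigl(\mu_i-\varepsilon E_{ii}(0)\bigr)z,\qquad T_{i,i+1}=-\kappa z .
\]
Put $C_\varepsilon=\diag(1,\ldots,1,\varepsilon)$, and for $\varepsilon\ne0$ define $P$ by
\begin{equation}\label{eq:ansatz}
PC_\varepsilon=NT+\varepsilon\,(ye_p^*+zE).
\end{equation}
Then $\deg P\le k$ and $P(0)=I$. The first $p-1$ diagonal entries of $P'(0)-Q'(0)$ are the chosen $\mu_i$, so $\Gamma(P)\in\cV$ by (\ref{eq:mu}). If $\widehat S$ consists of the first $p-1$ rows of $S$, then
\begin{equation}\label{eq:ansatz2}
(P-QS)C_\varepsilon=N(T-\widehat S)+\varepsilon\bigl((1-\sigma_p)ye_p^*+zE\bigr).
\end{equation}

For matrices $K$ of size $(p-1)\times p$ and $V$ of size $p\times p$ we have
\begin{equation}\label{eq:expand}
\det(NK+\varepsilon V)=\varepsilon\det\begin{bmatrix}K\\ h\end{bmatrix}+O(\varepsilon^2),
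\qquad h=\bigl(\det[N,Ve_i]\bigr)_{i=1}^p .
\end{equation}
To see this, fix $z$ and choose $u$ with $\det[N,u]=1$. Then $V=NV_1+uh$ for some $V_1$, and $NK+\varepsilon V=[N,u]\left[\begin{smallmatrix}K+\varepsilon V_1\\ \varepsilon h\end{smallmatrix}\right]$.

At $\varepsilon=0$, the cofactors of the row $h$ in (\ref{eq:expand}) are the $\omega_i$ for $K=T$ and the $\widetilde\omega_i$ for $K=T-\widehat S$. By (\ref{eq:ansatz}) and (\ref{eq:ansatz2}), $\Gamma(P)$ therefore extends to a polynomial map $\Gamma(\varepsilon,E)$ with values in $\cV$, and
\[
\Gamma(0,E)=\Gamma(0,0)+\sum_{i=1}^pz\det[N,Ee_i]\,(\omega_i,\widetilde\omega_i).
\]

We claim that the linear part of this affine map is onto $\cV$. By Proposition \ref{prop:min}(b), the $\det[N,Ee_i]$ are arbitrary polynomials of degree at most $(k-1)p$. Taking the $i$th equal to $z^l$ and the others zero gives the pair
\[
\kappa^{p-i}z^\nu(1,\gamma_i)+O(z^{\nu+1}),\qquad \nu=p-i+1+l .
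\]
A given $\nu$ arises from every $i$ with
\[
\max\{1,\nu-(k-1)p\}\le p-i+1\le\min\{p,\nu\}.
\]
There is one such $i$ for $\nu=1$ and one for $\nu=kp$. Since $k,p\ge2$, there are at least two for $1<\nu<kp$. As the $\gamma_i$ are distinct, we obtain $2kp-2$ independent pairs, which proves the claim.

It follows that $\Gamma(0,E_0)=0$ for some $E_0$, and that the derivative with respect to $E$ is surjective there. The implicit function theorem gives a continuous $E_\varepsilon$ with $\Gamma(\varepsilon,E_\varepsilon)=0$ for small $\varepsilon$. For small $\varepsilon\ne0$, the corresponding $P$ has both prescribed determinants.

Suppose that $P$ fails to be minimal on $\cL$ along a sequence $\varepsilon\to0$. After passing to a subsequence, there are a fixed zero $\theta$ of $a$ and unit vectors $w_\varepsilon\to w$ with $P(\theta)C_\varepsilon w_\varepsilon=0$ and $C_\varepsilon w_\varepsilon\in\cL$. By (\ref{eq:ansatz}), $N(\theta)T(\theta)w=0$, where $T$ is taken at $\varepsilon=0$. Since $N(\theta)$ is injective and $\kappa\theta\ne0$, the vector $w$ is a nonzero multiple of $(\omega_i(\theta))_{i=1}^p$. But $C_0w\in\cL$, which contradicts (\ref{eq:kappa}).
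\end{proof}

At a stagnating step, the Ritz values are controlled by the free columns in Lemma \ref{lem:ext}.

\begin{lemma}\label{lem:stag}
Let $F_k$ be nonsingular and $q=q_k\ge1$. Let $\varphi$ be a polynomial of degree $kp$ divisible by $z^q$. The extension made at step $k$ in the proof of Theorem {\rm\ref{thm:main}} can be chosen so that, for some constant $p\times(p-q)$ matrix $X$,
\[
\det[(P_k-P_{k-1}S_k)X,\ \widetilde W]=\varphi,
\]
where $\widetilde W$ consists of the last $q$ columns of $W_k$.
\end{lemma}

\begin{proof}
We first arrange that $\Psi=(P_k-P_{k-1}S_k)X$ is a minimal basis with all column degrees $k$. If $q=p$, then $\Psi$ has no columns. If $q<p$, we use the notation of the proof of Lemma \ref{lem:step} and take $X=[x_{q+1},\ldots,x_p]$. The columns of $\Psi$ are $\psi_i=v_i-P_{k-1}S_kx_i$, $i>q$. Consider
\[
\Omega=[v_1,\ldots,v_q,\psi_{q+1},\ldots,\psi_p].
\]
Its value at $0$ is $[x_1,\ldots,x_q,(I-S_k)X]$. This is nonsingular, since $\CC^p=\ker(I-S_k)\oplus\range(I-S_k)$. By Proposition \ref{prop:min}(a), the $w_i$ in (\ref{eq:vi}) can be chosen so that the first $p-1$ columns of $\Omega$ also form a minimal basis.

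The nonzero polynomial $\det\Omega$ does not depend on the parameter $t$ in (\ref{eq:vp}), and $\Psi$ can lose rank only at its zeros $\zeta$. These are nonzero, and $v_1(\zeta),\ldots,v_q(\zeta)$ are independent modulo $\psi_{q+1}(\zeta),\ldots,\psi_{p-1}(\zeta)$. So at each $\zeta$ rank is lost for at most one $t$. Exclude these values too. The leading coefficients of the $\psi_i$ are the independent vectors $c_{q+1},\ldots,c_p$, so $\Psi$ is a minimal basis.

By Proposition \ref{prop:min}(a), we can append $q-1$ columns of degree $k-1$ to $\Psi$ and keep a minimal basis. Proposition \ref{prop:min}(b) with $l=k-1$ then provides a last column for any determinant of degree at most $kp-q$. This gives a $p\times q$ matrix $\Xi$ of degree at most $k-1$ with $\det[\Psi,\Xi]=\varphi/z^q$.

Put $\widetilde W=z\Xi$. Since $\deg\varphi=kp$, the coefficient of $z^k$ in $[\Psi,\widetilde W]$ is nonsingular. The coefficients of $z^k$ in $\Psi$ and in the first $p-q$ columns of $W_k$ have the same range. Hence $W_k$ satisfies (\ref{eq:W}) when $\widetilde W$ is taken as its free columns.
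\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
We begin with necessity. The space $R_{k-1}\cZ_k=R_k\cZ_k$ has dimension $q_k$, lies in $\cK_k$, and is orthogonal to $A\cK_k$. It consists of left null vectors of the compression of $A$, which gives (R1). At a nonstagnating step, $D_k(0)=I-S_k$ is nonsingular. By Proposition \ref{prop:ritz}, $\det D_k$ equals
\begin{equation}\label{eq:b}
b_k(z)=\det(I-S_k)\prod_j\bigl(1-z/\rho_j^{(k)}\bigr).
\end{equation}
The matrices $D_k$ and $P_k$ have the same leading coefficient. Hence so do $b_k$ and $\chi_k$, and this is (R2). Now let $S_k=\sigma I$. For $k=1$ we have $b_1(z)=(1-\sigma)^p\chi_1(z/(1-\sigma))$. For $k\ge2$, Jacobi's formula gives
\begin{equation}\label{eq:trace2}
b_k'(0)=(1-\sigma)^{p-1}\bigl(\chi_k'(0)-\sigma\chi_{k-1}'(0)\bigr).
\end{equation}
These two identities are equivalent to the two cases of (R3).

For sufficiency we repeat the proof of Theorem \ref{thm:main} with more specific choices. If $k\in J$ does not stagnate, then $\cZ_k=\{0\}$, so $\cL_k$ is at our disposal. Given $\cL_{k+1}$, choose an eigenvector basis $X_k$ of $S_k$ whose first vector is not in $\cL_{k+1}$. List the vectors with the same eigenvalue as the first one before the others. Let $\cL_k$ be the span of the first $p-1$ vectors.

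We again construct a chain satisfying (\ref{eq:inv}). Steps outside $J$ are treated as before. For $k\in J$ there are three cases.

(i) If step $k$ stagnates, apply Lemma \ref{lem:stag} with $\varphi=\prod_j(z-\rho_j^{(k)})$, as (R1) allows.

(ii) If $k=1$ and $S_1=\sigma I$ with $\sigma<1$, apply Lemma \ref{lem:step} as before. Since (R3) is necessary and determines the Ritz values, they will be the prescribed ones.

(iii) In the remaining case step $k$ does not stagnate. By (R2) the $\rho_j^{(k)}$ are nonzero, and we define $b_k$ by (\ref{eq:b}). Then (S) holds for
\[
S=X_k^{-1}S_kX_k,\qquad \cL=X_k^{-1}\cL_{k+1},\qquad a=\chi_k,\qquad b=b_k .
\]
If $k=1$, take $P$ from Lemma \ref{lem:first}. If $k\ge2$, step $k-1$ does not stagnate, by the definition of $J$. So $Q=X_k^{-1}P_{k-1}X_k$ has a nonsingular coefficient of $z^{k-1}$. Its first $p-1$ columns form a minimal basis, because $P_{k-1}$ is minimal on $\cL_k$. If $S$ is scalar, (R3) gives (\ref{eq:trace2}), which is (\ref{eq:trace}). So we can take $P$ from Lemma \ref{lem:later}. In both cases Lemma \ref{lem:ext}, with $q=r=0$, extends the chain with $P_k=X_kPX_k^{-1}$. Then (\ref{eq:inv}) holds, and $\det(P_k-P_{k-1}S_k)=b_k$.

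Proposition \ref{prop:real} now gives a pair with the prescribed Gram matrices and harmonic Ritz values. In case (iii), Proposition \ref{prop:ritz} shows that it has the prescribed Ritz values. In case (i), the columns of $\pi(\widetilde W)$ are orthogonal to $A\cK_{k-1}$. They are also orthogonal to $B$, since the last $q_k$ rows of $G_k$ vanish. Proposition \ref{prop:ritz} thus applies to $\Phi=[D_kX,\widetilde W]$, and the Ritz values are the zeros of $\varphi$.
\end{proof}

\begin{remark}
Theorem \ref{thm:joint} fails for $p=1$, because then $D_k=\chi_k-S_k\chi_{k-1}$ fixes all Ritz values of a nonstagnating step. For $p\ge2$, further relations can hold at the steps omitted from $J$. For example, let $F_0=F_1$, let $F_2$ be nonsingular, and let step $2$ be nonstagnating. Then $\det P_2-\det(P_2-S_2)$ has degree at most $2p-2$, so the Ritz values and the harmonic Ritz values of step $2$ have the same sum. We do not determine the possible Ritz values at the steps $k<m$ outside $J$. Theorem \ref{thm:main} has no such restriction.
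\end{remark}

\end{document}
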